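# Clipping the Noisy Update Removes Most of the Privacy Cost of Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private stochastic gradient descent (DP-SGD) with shuffled batches can need twice the noise of Poisson subsampling or random allocation. This loss is usually attributed to the sampler. We show that most of it comes from releasing the length of large noisy gradients.

Suppose that the optimizer clips or normalizes each noisy batch gradient, and that the batch size exceeds $\sqrt d$ by a polylogarithmic factor, where $d$ is the dimension. Then, in the worst case over datasets and adaptive queries, the noise penalty in the low-noise limit falls from at least $2$ to at most $1.14$ for one epoch and at most $\sqrt{3/2}$ for many epochs. We determine the exact noise threshold. For batch sizes above roughly $d^{1/4}$, the same guarantee holds for unmodified shuffled DP-SGD that is published only if its noisy gradients pass a norm check. Both batch size conditions are optimal up to logarithmic factors.

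The results follow from a new general analysis of adaptive shuffling, which gives Rényi bounds at constant noise as well as low noise. It needs only polylogarithmically many clones, and uses them to represent the likelihood ratio of a pass by a martingale.

## 1 Introduction

DP-SGD [ACG+16] is usually analyzed under Poisson subsampling and run with shuffled batches. Chua et al. [CGK+24a, CGK+24b] showed that the two can have very different privacy. In their *adversarial instance*, every common element has gradient $-1$. The distinguished element has gradient $1$ when present and $0$ when absent. It therefore stands out from the others by $2$ rather than $1$, which at low noise has the effect of halving the noise.

Feldman and Shenfeld [FS26] recently gave an upper bound that tracks this instance closely. They reduce a shuffled pass of $n$ steps to random allocation among *clones*, which are steps whose response is distributed as if one element of the batch were null. At noise scale $\sigma$, the fraction of clones is about
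$$\exp\Bigl(-\tfrac1{2\sigma^2}-\tfrac{\sqrt{2\ln(n/\delta)}}{\sigma}\Bigr).$$
They also show that in 18 of 20 published training settings, shuffling needs about $1.5$ to $2$ times the noise of Poisson subsampling.

No analysis of the same mechanism can avoid this lower bound. However, the adversarial instance is conspicuous. Every batch sum has nearly the largest possible length, and the attack uses that length to locate the distinguished element. Many optimizers discard the length of a large update, and a run with no large update does not resemble this instance. We ask whether such algorithms and runs must pay for it.

### 1.1 Our contributions

We show that they pay much less. The sampler is ordinary shuffling throughout. Each pass has $n$ full batches of size $B$ and uses every element exactly once. Gradients have norm at most $1$ and are chosen adaptively.

**Clipping the noisy update.** Let $y$ be the noisy sum of a batch, and let $\tau=\sqrt{\sigma^2d+\eta^2B^2}$ for a small $\eta$. Suppose that the optimizer uses $y$ only through its projection onto the ball of radius $\tau$. This covers gradient norm clipping [PMB13] at any radius up to $\tau$. It also covers normalized gradient descent, signSGD, and every other rule that depends only on the direction of each $y$.

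For $B=\widetilde\Omega(\sqrt d)$, we show that a pass has Rényi divergence of order $\alpha$ at most
$$(1+o(1))\,\frac{\alpha\,V(\sigma)}{2n},\qquad V(\sigma):=e^{1/(2\sigma^2)}\Bigl(3e^{1/\sigma^2}-3-\frac2{\sigma^2}\Bigr),\tag{1}$$
up to a negligible total variation error (Theorem 4.1). At low noise, $V(\sigma)$ grows as $e^{3/(2\sigma^2)}$. The corresponding coefficient grows as $e^{1/\sigma^2}$ for Poisson subsampling and as $e^{4/\sigma^2}$ for the adversarial instance.

**Certifying unmodified runs.** For $B=\widetilde\Omega(d^{1/4})$, the same bound holds if updates with $\|y\|>\tau$ are skipped. One can therefore run ordinary shuffled DP-SGD with any optimizer, and publish the run only if all its noisy sums have norm at most $\tau$ (Corollary 4.2). This procedure is private in the worst case. The check makes no further query to the data.

**The exact noise threshold.** For $\delta=n^{-a}$ with $a\ge1$ and $n^b$ passes with $b<1$, we find the critical noise level with its leading constant (Theorem 5.1). For one pass and $\delta=1/n$, the critical value of $\sigma\sqrt{\ln n}$ is

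- about $1.71$ for random allocation,
- about $1.93$ for shuffling with clipping or skipping,
- at least $3.41$ for shuffling without either.

The remaining gap is caused by an instance in which the parity of a batch sum reveals the position of the distinguished element. Below our batch size conditions, the full factor of $2$ returns.

**A reduction that needs few clones.** Clipping and skipping neutralize the *mean* gradient, but individual gradients can still point against the distinguished one. Clone arguments treat one element at a time and cannot use cancellation among them. Averaging over the element in a given position is not valid either, because an element used in one step is missing from all the others.

We use clones for a different purpose. An element that produced a clone was never observed, so the analysis can move it to any step without affecting the other steps. We split the effect of the distinguished element into signed pieces, one for each member of a small group of unobserved elements, and give each piece total mass zero. The likelihood ratio then becomes the conditional expectation of a martingale with nearly $n$ increments. Its variance does not depend on the number of clones (Theorem 3.2).

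The reduction applies to any adaptive algorithm and to each dataset separately. For example, when gradients are nearly orthogonal, it gives unmodified shuffled DP-SGD the same leading coefficient as Poisson subsampling (Theorem 4.4).

### 1.2 Numerical comparison

The table compares the leading coefficients for large $n$. The last row is $\int(P-Q)^2/G$, where $P,Q,G$ have means $1,0,-1$. This quantity governs the asymptotic privacy of the adversarial instance [TL26].

| $\sigma$ | $2$ | $1$ | $0.8$ | $0.6$ |
|---|---|---|---|---|
| Poisson subsampling, $e^{1/\sigma^2}-1$ | 0.284 | 1.72 | 3.77 | 15.1 |
| Our upper bound, $V(\sigma)$ | 0.399 | 5.20 | 17.9 | 159 |
| Adversarial instance, $e^{4/\sigma^2}-2e^{2/\sigma^2}+e^{1/\sigma^2}$ | 0.705 | 42.5 | 477 | 66,400 |

Our conditions on $n$ and $B$ contain unoptimized logarithmic factors and unspecified universal constants. Unlike [FS26], we do not obtain a numerical accountant, and we make no claim about specific published runs. Optimizers that apply momentum before normalizing are covered by the norm check, but not by the clipping result.

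### 1.3 Related work

**Shuffling.** The blanket and clone decompositions are due to [BBGN19, FMT21]. We take from [FS26] the use of the null response as the reference and the idea of filling in a missing clone component. Takagi and Liew [TL26] analyze the blanket bound asymptotically. Shvets [Shv26] derives asymptotics for non-adaptive shuffling of datasets with a fixed composition. Further lower bounds and audits for shuffled DP-SGD appear in [ABDH26, EvD26].

**Other samplers.** Random allocation avoids the loss by assigning elements to steps independently [CGH+24, FS25], which makes batch sizes random. The doubled sensitivity of batches of fixed or observable size is studied in [LRKS24, FMT26].

**Techniques.** Amplification by post-processing is studied in [BBGG19], and our norm check is in the spirit of propose-test-release [DL09]. The signed splitting is analogous to choosing a flow in Thomson's principle. Our lower bounds adapt the threshold test of [CGK+24a] and the counting tests of sparse mixture detection [DJ04]. We are not aware of earlier work showing that clipping or normalizing the noisy gradient overcomes the lower bound for shuffling.

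## 2 Preliminaries

We identify distributions with their densities, and write $\|\cdot\|_1$ for the total mass of the absolute value of a signed measure. Constants in $O(\cdot)$ are universal, except in asymptotic statements with fixed parameters.

### 2.1 Algorithms and adjacency

A dataset has $nB$ elements. One is the *distinguished element*, which equals $x$ or the null element $\bot$ (zero-out adjacency). The others are the *common elements*, which we identify by their indices.

An adaptive algorithm maps a batch and the *view*, the sequence of earlier responses, to a distribution over responses. A *shuffled pass* cuts a uniformly random permutation into $n$ batches of size $B$ and responds to them in order. We write $U_x$ and $U_\bot$ for its two output distributions.

Let $C$ be a set of $B-1$ common elements and let $i\notin C$ be another. We write $P_C$, $Q_C$ and $G_{C,i}$ for the responses to $C$ completed by $x$, $\bot$ and $i$, respectively. All three depend on the view, which we omit from the notation.

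### 2.2 Privacy notions

The hockey-stick divergence is $H_\kappa(P\|Q)=\int[P-\kappa Q]_+$. An algorithm is $(\varepsilon,\delta)$-DP if $H_{e^\varepsilon}\le\delta$ in both directions for all adjacent datasets. The Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\int P^\alpha Q^{1-\alpha}$. We use an approximate form of truncated concentrated DP [BDRS18].

**Definition 2.1.** A pass is *$(\rho,\alpha_0,\xi)$-concentrated* if there are distributions $\widetilde U_x$ and $\widetilde U_\bot$, within total variation distance $\xi$ of $U_x$ and $U_\bot$, such that for all $\alpha\in(1,\alpha_0]$,
$$\max\bigl\{D_\alpha(\widetilde U_x\|\widetilde U_\bot),\,D_\alpha(\widetilde U_\bot\|\widetilde U_x)\bigr\}\le\rho\alpha .$$

Consider $E$ adaptive passes with independent permutations, each $(\rho,\alpha_0,\xi)$-concentrated. Replacing every pass by its approximation changes each output distribution by at most $E\xi$. Composition and conversion of Rényi DP [Mir17] then show that, for $\alpha\in(1,\alpha_0]$ and $\delta'\in(0,1)$, the run is $(\varepsilon,\delta)$-DP with
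$$\varepsilon=E\rho\alpha+\frac{\ln(1/\delta')}{\alpha-1},\qquad\delta=\delta'+(1+e^\varepsilon)E\xi.\tag{2}$$

### 2.3 The Gaussian mechanism and filters

At each step the Gaussian mechanism chooses, based on the view, a map $f$ from elements to the unit ball of $\mathbb R^d$, with $f(\bot)=0$. It computes $y=\sum_{i\in\text{batch}}f(i)+Z$, where $Z\sim\mathcal N(0,\sigma^2I)$. We write $s:=1/\sigma^2$, and $\varphi_g$ for the density of $\mathcal N(g,\sigma^2I)$.

Given $\eta>0$, let $\tau:=\sqrt{\sigma^2d+\eta^2B^2}$. A *filtered* mechanism responds with $y$ if $\|y\|\le\tau$. Otherwise, the *clipping filter* responds with $\tau y/\|y\|$ and the *skipping filter* responds with a fixed symbol. The view consists of the filtered responses.

We use three standard tail bounds, each for $\ell\ge1$.

**(F1)** If $\|g-g'\|\le\Delta$ and $\ln\kappa\ge\Delta^2s/2+\Delta\sqrt{2s\ell}$, then $H_\kappa(\varphi_g\|\varphi_{g'})\le e^{-\ell}$.

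**(F2)** [Bir01, Lemma 8.1] Let $X$ be a $\chi^2$ variable with $d$ degrees of freedom and noncentrality $\zeta$, so that $\mathbb EX=d+\zeta$. Each of the inequalities
$$-2\sqrt{(d+2\zeta)\ell}\le X-d-\zeta\le2\sqrt{(d+2\zeta)\ell}+2\ell$$
fails with probability at most $e^{-\ell}$. In particular, let $w:=\sigma(2(d\ell)^{1/4}+3\sqrt\ell)$. Except with probability $e^{-\ell}$, we have $\|S+Z\|>\tau$ if $\|S\|\ge\eta B+w$, and $\|S+Z\|\le\tau$ if $\|S\|\le\eta B-w$.

**(F3)** Suppose that a function of a uniformly random $l$-subset changes by at most $\Delta$ when one member is exchanged. By Azuma's inequality, it exceeds its mean by $u$ with probability at most $\exp(-u^2/(2l\Delta^2))$. In particular, the mean of a random $l$-subset of vectors in the unit ball is within $(1+\sqrt{8\ell})/\sqrt l$ of the overall mean, except with probability $e^{-\ell}$. This distance is at most $\eta$ if $l\ge15\ell/\eta^2$.

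## 3 From shuffling to a martingale

In this section the algorithm is arbitrary, and $x$ and the common elements are fixed. We reduce the privacy of a pass to the following property of a single step.

**Definition 3.1 (Splitting).** Let $C$ and $R$ be disjoint sets of $B-1$ and $k$ common elements. A *$(V,\Lambda)$-splitting* for $(C,R)$ is a family of functions $T_i=T_i^{C,R}$ of the response, for $i\in R$, such that
$$\int T_i\,G_{C,i}=0,\qquad|T_i|\le\Lambda,\qquad\frac1k\sum_{i\in R}\int T_i^2\,G_{C,i}\le V .$$
Its *error* is $\bigl\|P_C-Q_C-\frac1k\sum_{i\in R}T_iG_{C,i}\bigr\|_1$.

The algorithm is *$(k,V,\Lambda,\gamma)$-splittable* if at every view one can choose a splitting for each $(C,R)$ with the following property. For every set of $B-1+k$ common elements, the average error over its partitions into $C$ and $R$ is at most $\gamma$.

**Theorem 3.2 (Splitting reduction).** *There is a universal constant $C_0$ for which the following holds. Given $\eta\in(0,1/10]$, $\gamma\in(0,1/2]$, $\alpha_0>1$ and a $(k,V,\Lambda,\gamma)$-splittable algorithm, let $L_1:=\ln(4n^2/\gamma)$ and $r:=\lceil10k^4L_1/\eta^2\rceil$. If*

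1. *$H_{\eta n/r}(Q_C\|G_{C,i})\le\gamma$ for all $C$, $i$ and views, and*
2. *$n\ge C_0\bigl(rk+L_1V+(L_1+\alpha_0)\Lambda\bigr)/\eta^2$,*

*then a shuffled pass is $(\rho,\alpha_0,\xi)$-concentrated with $\rho=(1+C_0\eta)V/(2n)$ and $\xi=2r\gamma/\eta$.*

The first hypothesis provides about $r$ clones in the whole pass. In our applications $r$ is polylogarithmic.

We begin by making these clones exact, as in [FS26]. Let $\lambda:=r/n$ and
$$\widetilde G_{C,i}:=\frac{\max\{G_{C,i},\,(\lambda/\eta)Q_C\}}{1+\beta},\qquad\beta:=\int\bigl[(\lambda/\eta)Q_C-G_{C,i}\bigr]_+\le\frac{\lambda\gamma}\eta\le\eta .$$
Then $\mathrm{TV}(\widetilde G_{C,i},G_{C,i})\le\beta$. Moreover, $\widetilde G_{C,i}=\lambda Q_C+(1-\lambda)\widehat G_{C,i}$ for a distribution $\widehat G_{C,i}$ that satisfies
$$(1-\lambda)\widehat G_{C,i}\ge\Bigl(\frac1{1+\beta}-\eta\Bigr)G_{C,i}\ge(1-2\eta)\,G_{C,i}.\tag{3}$$

Write batch $t$ as a *lead* $i_t$ together with a set $C_t$ of $B-1$ common elements. The distinguished element is the lead of a uniformly random batch $J$, and the common elements fill all other positions uniformly.

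In the *modified pass*, step $J$ responds from $P_{C_J}$ or $Q_{C_J}$ as before. Every other step is independently a clone with probability $\lambda$. A clone responds from $Q_{C_t}$, and any other step responds from $\widehat G_{C_t,i_t}$. Coupling step by step shows that the output distributions $U_x'$ and $U_\bot'$ of the modified pass are within total variation distance $r\gamma/\eta$ of $U_x$ and $U_\bot$.

Let $A$ consist of $J$ and the clone steps. The *configuration* is
$$\omega=\bigl(A,\ (C_t)_{t\le n},\ (i_t)_{t\notin A}\bigr).$$
Its *pool* $\Pi$ is the set of $|A|-1$ common elements that do not appear in it. Let $\mathbb P$ be the joint distribution of $\omega$ and the responses $o_1,\dots,o_n$ in the modified pass on $\bot$.

Call an integer *regular* if it lies in $[(1-\eta)r,2r]$. If $|A|$ is regular and $t\notin A$, define
$$X_t:=\frac{\lambda}{|A|}\cdot\frac{G_{C_t,i_t}(o_t)}{(1-\lambda)\widehat G_{C_t,i_t}(o_t)}\cdot\operatorname*{avg}_{R_0\subset\Pi,\ |R_0|=k-1}T_{i_t}^{\,C_t,\,R_0\cup\{i_t\}}(o_t).\tag{4}$$
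Otherwise let $X_t:=0$. Set $Y:=\sum_tX_t$.

**Lemma 3.3 (Representation).** *The signed measure $\mathcal S\mapsto\mathbb E\bigl[Y\,\mathbf 1\{(o_1,\dots,o_n)\in\mathcal S\}\bigr]$ is within $\gamma+4e^{-L_1}$ of $U_x'-U_\bot'$ in the norm $\|\cdot\|_1$.*

*Proof.* Given $\omega$, the output distribution on $\bot$ is a product of $n$ view-dependent kernels. Let $U_\omega[t\leftarrow D]$ be the signed measure obtained by replacing the kernel of step $t$ with a signed kernel $D$. It is linear in $D$, and its norm is at most the expectation of $\|D\|_1$ over the view. We have
$$U_x'-U_\bot'=\sum_\omega\sum_{t\in A}\Pr(\omega,J=t)\;U_\omega[t\leftarrow P_{C_t}-Q_{C_t}].$$

The pool size $m$ is distributed as $\mathrm{Bin}(n-1,\lambda)$. By Chernoff's bound, discarding the terms with irregular $m$ costs at most $4e^{-L_1}$. In each remaining term, replace $P_{C_t}-Q_{C_t}$ by
$$\operatorname*{avg}_{R\subset\Pi,\ |R|=k}\ \frac1k\sum_{i\in R}T_i^{C_t,R}G_{C_t,i}\;=\;\frac1m\sum_{i\in\Pi}G_{C_t,i}\operatorname*{avg}_{R_0\subset\Pi\setminus\{i\},\ |R_0|=k-1}T_i^{\,C_t,\,R_0\cup\{i\}}.\tag{5}$$
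The responses before step $J$ involve neither $C_J$ nor the pool. So, for a uniformly random $R\subset\Pi$, the pair $(C_J,R)$ is a uniformly random partition of its union, given that union, $A$, $J$ and the view. The replacement therefore costs at most $\gamma$.

We now reindex the sum. For $t\in A$ and $i\in\Pi$, let $\omega'$ be obtained from $\omega$ by removing $t$ from $A$ and setting $i_t:=i$. The map $(\omega,t,i)\mapsto(\omega',t)$ is a bijection onto the pairs with $t\notin A'$ and $|A'|=m$ regular. The pool of $\omega'$ is $\Pi\setminus\{i\}$, and **$\omega$ and $\omega'$ have the same kernels at every step other than $t$.**

With $K:=((B-1)!)^n/(n\,(nB-1)!)$, counting the orders of the pool gives
$$\Pr(\omega,J=t)=K\,m!\,\lambda^m(1-\lambda)^{n-1-m},\qquad\Pr(\omega')=m\cdot K\,(m-1)!\,\lambda^{m-1}(1-\lambda)^{n-m}.$$
The factor $m$ in the second expression counts the choices of $J\in A'$. Thus $\Pr(\omega,J=t)=\Pr(\omega')\,\lambda/(1-\lambda)$. By (4) and (5), the term indexed by $(\omega,t,i)$ equals $\Pr(\omega')\,U_{\omega'}[t\leftarrow X_t\widehat G_{C_t,i_t}]$. Summing over $\omega'$ and $t$ gives the stated measure. ∎

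Let $\mathcal F_{t-1}$ be generated by $A$, the pool, the sets $C_1,\dots,C_t$, the leads $i_u$ for $u<t$ outside $A$, and the responses before step $t$. Let $\mathcal F_n$ contain everything. Write $\langle Y\rangle_t:=\sum_{u\le t}\mathbb E[X_u^2\mid\mathcal F_{u-1}]$.

**Lemma 3.4 (Variance).** *The $X_t$ are martingale differences with $|X_t|\le2\Lambda/n$. Except with probability $ne^{-L_1}$, we have $\langle Y\rangle_n\le\nu$, where $\nu=(1+O(\eta))V/n$ is deterministic.*

*Proof.* We may assume that $|A|$ is regular, so that $\lambda/|A|\le1/((1-\eta)n)$. Fix $t\notin A$. Given $\mathcal F_{t-1}$ and $i_t$, the response has distribution $\widehat G_{C_t,i_t}$. Since $\int T_iG_{C,i}=0$ for *each* $i$, the conditional mean of $X_t$ is zero. The bound on $|X_t|$ follows from (3).

Let $I$ be the set of common elements that are outside the pool and whose position is not revealed by $\mathcal F_{t-1}$. The lead $i_t$ is uniform in $I$. By (3) and Jensen's inequality,
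$$\mathbb E[X_t^2\mid\mathcal F_{t-1}]\le\frac{1+O(\eta)}{n^2}\,V_t,\qquad V_t:=\operatorname*{avg}_{i\in I}\ \operatorname*{avg}_{R_0\subset\Pi}\int\bigl(T_i^{\,C_t,\,R_0\cup\{i\}}\bigr)^2G_{C_t,i}.$$
Every integral in this average lies in $[0,kV]$.

Now condition on everything in $\mathcal F_{t-1}$ except the pool. This fixes the view and the set $I\cup\Pi$, of which $\Pi$ is a uniformly random subset of size $|A|-1$. Averaged over $\Pi$, the set $R_0\cup\{i\}$ is a uniform $k$-subset and $i$ is a uniform member of it. The conditional mean of $V_t$ is therefore at most $V$.

If $t\le n-4r$, at least $2r$ later steps lie outside $A$, so $|I|\ge2r\ge|\Pi|\ge r/2$. Exchanging one element between $I$ and $\Pi$ then changes $V_t$ by at most
$$kV\Bigl(\frac1{|I|}+\frac{k-1}{|\Pi|}\Bigr)\le\frac{k^2V}{|\Pi|}.$$
By (F3), $V_t>(1+\eta)V$ has probability at most $\exp(-\eta^2|\Pi|/(2k^4))\le e^{-L_1}$. The last $4r$ steps contribute at most $4rkV\le\eta nV$ to $\sum_tV_t$. A union bound completes the proof. ∎

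*Proof of Theorem 3.2.* Stop the martingale just before $\langle Y\rangle_t$ would exceed $\nu$, or as soon as its absolute value exceeds $\eta$. Call the stopped martingale $\widehat Y_t$. Then $|\widehat Y_n|\le2\eta$ and $\mathbb E\widehat Y_n=0$.

By Freedman's inequality [Fre75] and the second hypothesis, the second kind of stopping has probability at most
$$2\exp\Bigl(-\frac{\eta^2}{2\nu+4\eta\Lambda/(3n)}\Bigr)\le2e^{-L_1}.$$
Since $|Y-\widehat Y_n|\le2\Lambda\le n$, we get $\mathbb E|Y-\widehat Y_n|\le n(n+2)e^{-L_1}\le\gamma/2$.

Let $\widetilde U_\bot:=U_\bot'$, and let $\widetilde U_x$ be the distribution of the responses under the probability measure $(1+\widehat Y_n)\mathbb P$. By Lemma 3.3, $\mathrm{TV}(\widetilde U_x,U_x')\le\gamma$. Both distributions are thus within $2r\gamma/\eta$ of the true ones.

Fix $\alpha\in(1,\alpha_0]$ and $q\in\{\alpha,1-\alpha\}$, so that $q(q-1)=\alpha(\alpha-1)$. Before stopping, the relative increment $z=X_t/(1+\widehat Y_{t-1})$ satisfies $|z|\le\eta/\alpha_0$. Taylor's theorem gives
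$$(1+z)^q\le1+qz+(1+O(\eta))\,\tfrac12\alpha(\alpha-1)z^2 .$$
Hence $(1+\widehat Y_t)^q\exp(-K'\langle\widehat Y\rangle_t)$ is a supermartingale for some $K'=(1+O(\eta))\alpha(\alpha-1)/2$. It follows that $\mathbb E(1+\widehat Y_n)^q\le e^{K'\nu}$.

The two values of $q$ bound the two Rényi divergences between $(1+\widehat Y_n)\mathbb P$ and $\mathbb P$ by $(1+O(\eta))\alpha V/(2n)$. Data processing gives the same bounds for $\widetilde U_x$ and $\widetilde U_\bot$. ∎

## 4 Bounds for Gaussian shuffling

We now apply the reduction to the filtered Gaussian mechanism. The function $V(\cdot)$ is defined in (1).

**Theorem 4.1 (Filtered Gaussian shuffling).** *There is a universal constant $C_1$ for which the following holds. Given $n\ge2$, $\sigma>0$, $\eta\in(0,1/10]$, $\xi\in(0,1/2]$ and $\alpha_0>1$, let $L:=\ln(n/\xi)$, $\Gamma:=(L/\eta)^{C_1}$ and $\hat\sigma:=\sigma/(1+5\eta)$. Suppose that*
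$$n\ge\Gamma\max\Bigl\{V(\hat\sigma),\ \alpha_0\exp\Bigl(\frac1{\hat\sigma^2}+\frac{\sqrt{2\ln(\Gamma/\xi)}}{\hat\sigma}\Bigr)\Bigr\},\tag{6}$$
$$\eta B\ge C_1\bigl(\sigma(dL)^{1/4}+\sigma\sqrt L+L/\eta\bigr).\tag{7}$$
*For the clipping filter, suppose also that $\eta B\ge C_1\sqrt{dL}$. Then, for all datasets and adaptive queries, a shuffled pass with either filter is $(\rho,\alpha_0,\xi)$-concentrated with*
$$\rho=(1+C_1\eta)\,\frac{V(\hat\sigma)}{2n}.$$

For example, fix $\sigma$ and let $E=O(n)$, $\delta=n^{-\Theta(1)}$ and $\eta=1/\ln n$. For large $n$, condition (6) holds with $\alpha_0=n^{0.9}$ and $\xi=\delta/n^2$. Under the batch size conditions, (2) shows that $E$ passes are $(\varepsilon,\delta)$-DP for
$$\varepsilon=\rho_E+2\sqrt{\rho_E\ln(1/\delta)},\qquad\rho_E=(1+o(1))\,\frac{E\,V(\sigma)}{2n}.$$

**Corollary 4.2 (Norm check).** *Fix $\eta$ in advance, and run $E$ shuffled passes of the unfiltered Gaussian mechanism. Publish the transcript if every noisy sum has norm at most $\tau$, and otherwise publish only that the check failed. Under (6) and (7), this procedure satisfies (2) with the parameters of Theorem 4.1.*

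*Proof.* The unfiltered run agrees with the run under the skipping filter until the first skipped step. The procedure is therefore a post-processing of the filtered run. ∎

By (F2), a step fails the check only with negligible probability if its batch has a mean gradient of norm at most $\eta/2$.

Theorem 4.1 follows from Theorem 3.2 and the next lemma. We verify the parameters in Appendix A. Write $\hat s:=1/\hat\sigma^2$.

**Lemma 4.3 (Gaussian splitting).** *There is a universal constant $C_2$ for which the following holds. Given $\eta\in(0,1/10]$ and $\ell\ge1$, suppose that $\eta B\ge C_2(\sigma(d\ell)^{1/4}+\sigma\sqrt\ell+\ell/\eta)$. For the clipping filter, suppose also that $\eta B\ge C_2(\sqrt{d\ell}+s)$. Then the filtered mechanism is $(k,V,\Lambda,\gamma)$-splittable with*
$$k=\Bigl\lceil\frac{15\ell}{\eta^2}\Bigr\rceil,\quad V=(1+\eta)V(\hat\sigma),\quad\Lambda=40(1+s)\,e^{s/2+\hat s/2+\sqrt{2\hat s\ell}},\quad\gamma=62(1+s)e^{-\ell}.$$

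*Proof.* Fix a view and a partition $(C,R)$. Let $h:=f(x)$ and $g_i:=f(i)$. Let $S:=\sum_{i\in C}g_i$, and let $\mu$ be the mean of the $g_i$ over $R$. By (F3), all but a $2e^{-\ell}$ fraction of the partitions satisfy
$$\|\mu-S/(B-1)\|\le2\eta.\tag{8}$$
For the others we take $T_i=0$, which adds at most $4e^{-\ell}$ to the average error. From now on we assume (8).

*Step 1: The filter hides the mean.* We choose a scale $c\ge1$ as follows.

- If $\|S\|\le2\eta B$, let $c:=1$.
- If $\|S\|>2\eta B$, then by (F2) each of $S+Z$ and $S+h+Z$ has norm above $\tau$, except with probability $e^{-\ell}$. For the skipping filter, $T_i=0$ then has error at most $4e^{-\ell}$, and we are done. For the clipping filter, let $c:=B/(B-1)$. The filter gives the same response to $y$ and $cy$ whenever $\|y\|>\tau$.

In each remaining case, $P_C$ and $Q_C$ are within total variation distance $e^{-\ell}$ of the filtered versions of $c(S+h+Z)$ and $c(S+Z)$. We work with these instead, at a cost of $4e^{-\ell}$ in the error.

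In the coordinate $u=y-S$, their densities before filtering are $\psi_1$ and $\psi_0$, where
$$\psi_\theta:=\mathcal N\bigl((c-1)S+\theta ch,\ c^2\sigma^2I\bigr),\qquad\theta\in[0,1].$$
In the same coordinate, $G_{C,i}$ has density $\varphi_{g_i}$ before filtering.

The point of this choice is that $\psi_0$ is centered near $\mu$. If $c=1$, then (8) gives $\|\mu\|\le5\eta$. If $c=B/(B-1)$, then $(c-1)S=S/(B-1)$. In both cases $v:=((c-1)S-\mu)/c$ has norm at most $5\eta$.

*Step 2: An exact splitting.* Let $\bar\psi:=\int_0^1\psi_\theta\,d\theta$ and $\bar G:=\frac1k\sum_{i\in R}\varphi_{g_i}$. Then $\psi_1-\psi_0=-\langle ch,\nabla\bar\psi\rangle$. Define
$$T_i^0:=-\frac1{\varphi_{g_i}}\Bigl\langle ch,\ \nabla\Bigl(\bar\psi\,\frac{\varphi_{g_i}}{\bar G}\Bigr)\Bigr\rangle=\frac{\psi_1-\psi_0-cs\,\langle h,\,g_i-\bar g(u)\rangle\,\bar\psi}{\bar G}.$$
Here $\bar g(u)$ is the mean of the $g_i$ under the weights $\varphi_{g_i}(u)/(k\bar G(u))$.

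Each $T_i^0\varphi_{g_i}$ is a derivative of a rapidly decaying function, so it integrates to zero. Their average over $i$ is $\psi_1-\psi_0$. Let $W(u)\le1$ be the variance of $\langle h,g_i\rangle$ under the same weights. The cross term vanishes when we average the squares, so
$$\frac1k\sum_{i\in R}(T_i^0)^2\varphi_{g_i}=\frac{(\psi_1-\psi_0)^2+c^2s^2\,W\bar\psi^2}{\bar G}.\tag{9}$$
With $\Xi:=(\psi_0+\psi_1+\bar\psi)/3$, we also have $|T_i^0|\le9(1+s)\,\Xi/\bar G$. Finally, the inequality of arithmetic and geometric means gives, in every dimension,
$$\bar G\ge\varphi_\mu\exp\Bigl(-\frac s{2k}\sum_{i\in R}\|g_i-\mu\|^2\Bigr)\ge e^{-s/2}\varphi_\mu.\tag{10}$$

*Step 3: Truncation.* Let $\psi_*:=\mathcal N(\mu,c^2\sigma^2I)$ and $\kappa:=e^{\hat s/2+\sqrt{2\hat s\ell}}$, and define
$$\Omega:=\{\Xi\le2\kappa\psi_*\}\cap\{\psi_*\le(1+\eta)\varphi_\mu\}.$$
We claim that $\Xi(\Omega^c)\le3e^{-\ell}$.

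Up to an affine map, $(\psi_\theta,\psi_*)$ is the pair $(\varphi_{v+\theta h},\varphi_0)$, and $\|v+\theta h\|\le1+5\eta$. By (F1) and convexity, the first condition fails on a set of $\Xi$-mass at most $2H_\kappa(\Xi\|\psi_*)\le2e^{-\ell}$.

The second condition always holds if $c=1$. Otherwise,
$$\ln\frac{\psi_*(u)}{\varphi_\mu(u)}=-d\ln c+\frac{c^2-1}2\cdot\frac{s\|u-\mu\|^2}{c^2}.$$
Under $\psi_\theta$, the last factor is a $\chi^2$ variable with $d$ degrees of freedom and noncentrality at most $3s$. Also, $(c^2-1)/2-\ln c\le(c-1)^2$. By (F2), except with probability $e^{-\ell}$, the logarithm is at most
$$O\Bigl(\frac d{B^2}+\frac{\sqrt{d\ell}+\ell+s}B\Bigr)\le\frac\eta2 .$$
This proves the claim.

For $u\sim\varphi_{g_i}$, subtract from $T_i^0\mathbf 1_\Omega$ its mean. Let $T_i$ be the conditional expectation of the result given the filtered response. Then $\int T_iG_{C,i}=0$.

On $\Omega$, (10) gives $\bar G\ge e^{-s/2}\psi_*/(1+\eta)$. Hence $|T_i|\le36(1+\eta)(1+s)e^{s/2}\kappa\le\Lambda$. Truncation and centering each add at most $9(1+s)\,\Xi(\Omega^c)$ to the error, and filtering does not increase it. The average error is therefore at most $(8+54(1+s))e^{-\ell}\le\gamma$.

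*Step 4: The second moment.* Centering and conditional expectation do not increase second moments. By (9) and the lower bound on $\bar G$,
$$\frac1k\sum_{i\in R}\int T_i^2G_{C,i}\le(1+\eta)\,e^{s/2}\int\frac{(\psi_1-\psi_0)^2+c^2s^2\bar\psi^2}{\psi_*}.$$
We have $\int\psi_\theta\psi_{\theta'}/\psi_*=\exp(s\langle v+\theta h,v+\theta'h\rangle)$. Expanding the exponential gives
$$\int\frac{(\psi_1-\psi_0)^2}{\psi_*}=\sum_{j\ge1}\frac{s^j}{j!}\bigl\|(v+h)^{\otimes j}-v^{\otimes j}\bigr\|^2\le e^{\hat s}-1,$$
because $\|(v+h)^{\otimes j}-v^{\otimes j}\|\le(1+\|v\|)^j-\|v\|^j$. In the same way, using $c\le1+5\eta$,
$$c^2s^2\int\frac{\bar\psi^2}{\psi_*}\le c^2s^2\sum_{j\ge0}\frac{s^j}{j!}\Bigl(\int_0^1(5\eta+\theta)^jd\theta\Bigr)^2\le\sum_{j\ge0}\frac{\hat s^{\,j+2}}{j!\,(j+1)^2}\le2(e^{\hat s}-1-\hat s).$$
Adding the two bounds shows that the second moment is at most $(1+\eta)V(\hat\sigma)$. ∎

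The same splitting loses nothing when the common gradients are nearly orthogonal. No filter or large batch is needed in this case.

**Theorem 4.4 (Nearly orthogonal gradients).** *Fix $\sigma$, and let $n\to\infty$ with $\xi=n^{-\Theta(1)}$ and any $B$ and $d$. Suppose that $|\langle f(i),f(j)\rangle|=o(1)$, uniformly over views and distinct common elements $i,j$. Then an unfiltered shuffled pass is $(\rho,n^{0.9},\xi)$-concentrated with $\rho=(1+o(1))(e^{1/\sigma^2}-1)/(2n)$.*

*Proof.* Choose $\eta\to0$ with $\eta\ge1/\ln n$ such that all these inner products are at most $\eta^2$ in absolute value. Take the other parameters as in Appendix A. Every $R$ has $\|\mu\|^2\le1/k+\eta^2\le2\eta^2$. So Steps 2 and 3 of Lemma 4.3 apply with $c=1$ to every $(C,R)$.

It remains to bound the integral of (9). Under $u\sim\varphi_0$,
$$\mathbb E\Bigl(\frac{\bar G}{\varphi_0}-1\Bigr)^2=\frac1{k^2}\sum_{i,j}e^{s\langle g_i,g_j\rangle}-1=o(1),\qquad\mathbb E\,\frac{W\bar G}{\varphi_0}\le\frac1k\sum_i\langle h,g_i\rangle^2\le\frac1k+\eta^2 .$$
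The last inequality bounds the top eigenvalue of the Gram matrix by its largest absolute row sum.

Thus (9) divided by $\varphi_0$ differs from $(\varphi_h/\varphi_0-1)^2$ by a quantity that tends to zero in probability, uniformly over all choices. Both functions are uniformly bounded in $L^2(\varphi_0)$, by (10). The integral of (9) is therefore at most $e^s-1+o(1)$, and Theorem 3.2 applies. ∎

## 5 Matching lower bounds

Fix constants $a\ge1$, $b\in[0,1)$ and $z>0$. Let $n\to\infty$ with
$$\delta=n^{-a},\qquad E=\lceil n^b\rceil,\qquad\sigma=z/\sqrt{\ln n},\qquad\eta=1/\ln n .$$
We say that an $E$-pass mechanism is *private* if it is $(n^{-\Omega(1)},\delta)$-DP for all queries. We say that it is *not private* if, for some queries, it fails to be $(\varepsilon,\delta)$-DP for every fixed $\varepsilon$ and all large $n$. It has *threshold* $z_0$ if it is private for $z>z_0$ and not private for $z<z_0$. Define
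$$z_{\rm A}:=\max\Bigl\{\sqrt{\tfrac1{1-b}},\ \tfrac{\sqrt{a+b}+\sqrt{a+b+1}}{\sqrt2}\Bigr\},\qquad z_*:=\max\Bigl\{\sqrt{\tfrac{3}{2(1-b)}},\ \tfrac{\sqrt{a+b}+\sqrt{a+b+2}}{\sqrt2}\Bigr\}.$$

**Theorem 5.1 (Noise thresholds).** *Let $d\ge2$.*

1. *Random allocation, that is, unfiltered shuffling with null common elements, has threshold $z_{\rm A}$.*
2. *Shuffling has threshold $z_*$ under the clipping filter if $B\ge\sqrt d\,\ln^4n$, and under the skipping filter if $B\ge d^{1/4}\ln^4n$.*
3. *For $z<2z_{\rm A}$, unfiltered shuffling is not private. The same holds under the clipping filter if $B\le\sqrt d/\ln^2n$, and under the skipping filter if $B\le d^{1/4}/\ln n$.*

The ratio $z_*/z_{\rm A}$ is always at most $\sqrt{3/2}$. For $b=0$ it is at most $(1+\sqrt3)/(1+\sqrt2)<1.14$, and it tends to $1$ as $a\to\infty$.

*Proof.* *Upper bounds.* For the second claim, apply Theorem 4.1 with $\xi=\delta/(10E)$ and with $\alpha_0$ a small positive power of $n$. We have $\Gamma=n^{o(1)}$ and $V(\hat\sigma)=n^{3/(2z^2)+o(1)}$. The inequality $z>z_*$ is equivalent to
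$$\frac3{2z^2}<1-b\qquad\text{and}\qquad\frac1{z^2}+\frac{\sqrt{2(a+b)}}z<1 .$$
So (6) holds, and (2) with $\alpha=\alpha_0$ and $\delta'=\delta/2$ gives $\varepsilon=n^{-\Omega(1)}$.

For the first claim, the first hypothesis of Theorem 3.2 is trivial. Steps 2 to 4 of Lemma 4.3 apply with $c=1$ and $\bar G=\varphi_0$, so the factor $e^{s/2}$ disappears from $V$ and $\Lambda$. The two conditions become $1/z^2<1-b$ and $1/(2z^2)+\sqrt{2(a+b)}/z<1$. These are equivalent to $z>z_{\rm A}$.

*Three instances.* Let $f(x)=e_1$. We describe each instance by two numbers $(\Delta,\pi)$.

- In the null instance, all common gradients are $0$, and $(\Delta,\pi)=(1,0)$.
- In the parity instance, they are split as evenly as possible between $e_2$ and $-e_2$, and $(\Delta,\pi)=(1,1)$.
- In the adversarial instance, they all equal $-e_1$, and $(\Delta,\pi)=(2,0)$.

We first ignore the filters. Let $y^{(1)}$ be the first coordinate of a noisy sum, shifted by $B$ in the adversarial instance. Its mean is $\Delta$ at a step containing $x$, $\Delta-1$ at a step containing the distinguished $\bot$, and $0$ at any other step.

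For a constant $u>0$, *flag* a step if $y^{(1)}\ge\Delta+\sigma\sqrt{2u\ln n}$. In the parity instance, also require the second coordinate to be within $\sigma$ of $B-1+2\mathbb Z$. This extra condition has constant probability at the distinguished step. At any other step the noiseless coordinate lies in $B+2\mathbb Z$, so the condition needs a noise value of magnitude at least $1-\sigma$.

Given the distinguished positions, the flags are independent. Let $\chi:=\Delta^2/z^2$. Gaussian tail estimates give the following flag probabilities for the three kinds of step:
$$p_x=n^{-u+o(1)},\qquad p_\bot\le n^{-\Omega(1)}p_x,\qquad p_0\le n^{-\sqrt{2u\chi}-(1+\pi)\chi/2+o(1)}\,p_x.\tag{11}$$

*Two tests.* Suppose first that
$$\sqrt{2(a+b)\chi}+(1+\pi)\chi/2>1.\tag{12}$$
Take $u\in(b,a+b)$ close to $a+b$. On $x$, some step is flagged with probability at least $Ep_x/2\ge n^{\Omega(1)}\delta$. On $\bot$, this probability is at most $E(p_\bot+np_0)\le n^{-\Omega(1)}Ep_x$. The mechanism is therefore not private.

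Suppose next that (12) fails, which implies $\chi\le1/2$, and that
$$(2+\pi)\chi/2>1-b.\tag{13}$$
Take $u=\chi/2$ and count the flags. The two means differ by $(1-o(1))Ep_x$, and both variances are at most $E(p_x+np_0)$. By (11) and (13), $Ep_x^2/(np_0)\ge n^{\Omega(1)}$. Also $Ep_x\ge n^{\Omega(1)}$, because $b>1-3\chi/2\ge\chi/2$. By Chebyshev's inequality, the total variation distance tends to $1$.

At least one of (12) and (13) holds exactly when $z<z_{\rm A}$, $z<z_*$ and $z<2z_{\rm A}$, respectively, in the three instances.

*The filters.* Let $\ell:=\ln^{3/2}n$. In the parity instance, with $B$ as in the second claim, (F3) shows that every batch sum has norm $O(\sqrt{B\ell})=o(\eta B)$, except with probability $n^{-\omega(1)}$. By (F2), the filter acts with probability $n^{-\omega(1)}$, so both tests still apply.

Now consider the adversarial instance, with $B$ as in the third claim. Write $y=(y_1,y')$, where $y'$ is pure noise. Under clipping, the statistic $\sigma\sqrt d\,y_1/\|y'\|$ can be computed from the response. By (F2), it equals $y_1+o(1)$ except with probability $n^{-\omega(1)}$. Using it in place of $y_1$ preserves (11).

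Under skipping, we flag only steps that were not skipped. Given any $y_1=O(B)$, we have $y_1^2/\sigma^2=o(\sqrt d)$. So the step is released with probability at least $1/2-o(1)$, and (11) again holds. In both cases the flags remain independent. ∎

## Appendix A: Proof of Theorem 4.1

Condition (6) implies $\Gamma\le n$ and $s\le\ln n\le L$. Set
$$\gamma:=\xi/\sqrt\Gamma,\qquad\ell:=\ln\bigl(62(1+s)/\gamma\bigr).$$
Then $\ell=O(L)$ and $L_1=O(L)$. The parameters of Lemma 4.3 and Theorem 3.2 satisfy $k=O(L/\eta^2)$ and $r=O(L^5/\eta^{10})$. None of these implied constants depends on $C_1$.

Since $L/\eta\ge10$, we can take $C_1$ large enough that $\sqrt\Gamma$ exceeds any fixed polynomial in $L/\eta$. In particular, $\ell\le\ln(\Gamma/\xi)$ and $2r\gamma/\eta\le\xi$.

The batch size hypotheses of Theorem 4.1 imply those of Lemma 4.3. The mechanism is therefore $(k,V,\Lambda,\gamma)$-splittable with
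$$V=(1+\eta)V(\hat\sigma),\qquad\Lambda=O(L)\exp\bigl(\hat s+\sqrt{2\hat s\ln(\Gamma/\xi)}\bigr).$$
Condition (6) now gives the second hypothesis of Theorem 3.2.

It also gives $\ln(\eta n/r)\ge s/2+\sqrt{2s\ell}$. The pair $(Q_C,G_{C,i})$ is a post-processing of $(\varphi_0,\varphi_{f(i)})$, so (F1) gives the first hypothesis. Theorem 3.2 then yields the claimed parameters. ∎
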